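# GAUSSIAN SCALING LIMIT OF NON-CONVEX IMAGE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex total variation (TV) models are motivated by the heavy-tailed statistics of image gradients. We prove that the corresponding priors become Gaussian as the resolution increases. Consider a periodic two-dimensional grid, with fixed weights and no pixelwise constraint. For all exponents in $(0,2]$, the hybrid first and second order prior converges to a Gaussian free field if the first order term is present. Otherwise it converges, after rescaling, to a continuous Gaussian field. The first order Cauchy difference priors also converge to Gaussian free fields. For a fixed number of spatially averaged Poisson or Gaussian measurements, the posterior and its mean converge to those of the Gaussian prior. These results follow from a theorem in every dimension $d\ge2$ for finite filter banks with Gaussian scale mixture potentials $V$. It requires integrability, a moment condition on coercivity, and that $sV'(s)$ be strictly increasing. The last condition takes the place of convexity.

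## 1. Introduction

In photon-limited imaging, an image $u$ is estimated from counts $b\sim\mathrm{Poisson}(Au)$, where $A$ describes the blur and the detectors. The data do not determine $u$ stably, so a prior is needed. Krishnan and Fergus [10] advocated hyper-Laplacian priors because they fit the heavy-tailed histograms of image gradients. Oh et al. [16] combined non-convex first and second order terms, and Jeong, Jung, and Yun [8] brought this regularizer to Poisson data. With the norms taken pixel by pixel, their model computes a *maximum a posteriori* (MAP) estimate, within a box, for the prior

$$p(u)\propto\exp\Big(-\sum_x\big(c_1\|\nabla u(x)\|^{\alpha_1}+c_2\|\nabla^2u(x)\|^{\alpha_2}\big)\Big).\tag{1}$$

This reasoning presumes that (1) describes images made of smooth regions and sharp edges. We ask whether it does so when the grid is refined. The deterministic limit of non-convex TV energies is a different question, studied in [7].

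In one dimension, Lassas and Siltanen [11] showed that the suitably scaled TV prior converges to a Gaussian prior, so that the posterior mean loses its edges. Cauchy difference priors [13, 20] were proposed as a remedy, and on the line they do converge to a jump process. Both facts come from limit theorems for random walks. In two dimensions the differences must sum to zero around every square of the grid, and those theorems no longer apply.

The two-dimensional problem belongs to the theory of gradient Gibbs measures. Gaussian limits are known for uniformly convex potentials [14]. Armstrong and Wu [2] obtained one for the potential $|s|$, which is the anisotropic TV prior. In the non-convex case, Biskup and Spohn [4] treated mixtures of Gaussians whose precisions are bounded above and below. Ye [21], building on [5], treated $(1+s^2)^\alpha$ with $0<\alpha<1/2$. These two results concern each ergodic infinite-volume state separately. That alone does not identify the limit of a prior on finite grids, because Biskup and Kotecký [3] showed that a mixture of two Gaussians can have several such states. All these works deal with scalar nearest-neighbor differences. To our knowledge, the limit was not known for $|s|^\alpha$ with $\alpha<1$, for isotropic TV, for the hybrid prior (1), or for the Cauchy priors.

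We prove that the limit is Gaussian in each of these cases. The main result is Theorem 3.4. It applies on periodic grids to every fixed filter bank satisfying assumptions (A1)–(A3) of Section 2, and it needs no smallness of the parameters. It covers (1) for all $0<\alpha_1,\alpha_2\le2$ (Theorem 4.1) and the isotropic and anisotropic first order Cauchy priors (Theorem 4.2). For the Cauchy priors, and for (1) with a single term, no resolution-dependent choice of the scale parameter gives a non-Gaussian limit (Corollary 4.3). With finitely many averaged measurements, the posterior converges as well (Theorem 4.4).

The algorithm of [8] minimizes over auxiliary weights. We integrate over such weights instead, as in [3, 4, 5]. Monotonicity properties of the weights were used by Buchholz [6] and Sellke [19]. The principle that ordered states with equal means coincide is classical [12]. Our main observation is that the required equality of means holds automatically: the expected sum of $sV'(s)$ over all filter responses equals the number of unknowns, whatever the boundary condition. Hence the weights have a single ergodic limit when $sV'(s)$ is increasing. We then adapt the cell problems of stochastic homogenization [9, 15] to filters of higher order and to weights that may have infinite mean.

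Throughout, $\|\cdot\|$ is the Euclidean norm and $|x|$ is the maximum norm of $x\in\mathbb Z^d$. We put $B_R=\{0,\dots,R-1\}^d$. For a multi-index $\gamma$, $D^\gamma$ is the corresponding product of forward differences, and $D^kv$ is the array of all $D^\gamma v$ of order $k$. The letter $K$ denotes constants independent of the sizes $N$, $R$, $S$ used below, unless a subscript indicates otherwise. We write $o_P(1)$ for a term that tends to zero in probability as $N\to\infty$.

## 2. Random reweighting

In this section, we write the prior as a Gaussian field with random weights and prove that the weights have a unique ergodic limit.

Fix integers $d\ge2$ and $\ell\ge k\ge1$, and let $Q_x=\{y:|y-x|\le\ell\}$. Let $L_1,\dots,L_J$ be translation invariant linear filters that annihilate polynomials of degree less than $k$. We assume that $L_jv(x)\in\mathbb R^{r_j}$ depends only on the values of $v$ on $Q_x$. For large $N$, the prior is the law

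$$\Pi_N(du)\propto\exp\Big(-\sum_{x\in B_N}\sum_{j=1}^JV_j(\|L_ju(x)\|)\Big)du\tag{2}$$

on the real $N$-periodic functions on $\mathbb Z^d$ with mean zero. The filters and potentials do not depend on $N$. We make three assumptions.

**(A1)** There are probability measures $\rho_j$ on $(0,\infty)$ such that
$$e^{-V_j(s)}=\int e^{-as^2/2}\rho_j(da),\qquad\int a^{-r_j/2}\rho_j(da)<\infty.$$
We denote by $\rho_j^-$ the probability measure proportional to $a^{-r_j/2}\rho_j(da)$.

**(A2)** Each function $\psi_j(s)=sV_j'(s)$ is strictly increasing on $(0,\infty)$.

**(A3)** For positive weights $a=(a_{x,j})$, let $\kappa(a)$ be the least constant such that
$$\|D^kv(0)\|^2\le\kappa(a)\sum_{x\in Q_0}\sum_ja_{x,j}\|L_jv(x)\|^2\quad\text{for all }v.\tag{3}$$
There is $q>d/2$ such that $\mathbb E\kappa^q<\infty$ when the $a_{x,j}$ are independent with laws $\rho_j^-$.

The function $\kappa$ is nonincreasing in $a$. It is finite for every $a$, since any two positive weight vectors on $Q_0$ are comparable.

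For $e=(x,j)$, write $L_ev=L_jv(x)$, and define $\rho_e,\psi_e,r_e$ accordingly. Given a finite index set $I$ and a finite-dimensional space $W$ of functions, set
$$\mathcal E_a(v)=\sum_{e\in I}a_e\|L_ev\|^2,$$
and consider the joint law of $u\in W$ and $a\in(0,\infty)^I$ proportional to
$$e^{-\mathcal E_a(u)/2}\,du\prod_{e\in I}\rho_e(da_e).\tag{4}$$
We use two instances of (4).

- In the *periodic model*, $I=B_N\times\{1,\dots,J\}$ and $W$ is the space in (2). The marginal of $u$ is $\Pi_N$.
- In the *block model*, $R>2\ell$, $S$ is a multiple of $R$, and $I=B_S\times\{1,\dots,J\}$. We tile $B_S$ by cubes $y+B_R$. The space $W$ consists of the functions supported in the union of the sets $y+B_R^\circ$, where $B_R^\circ=\{\ell,\dots,R-1-\ell\}^d$. A stencil $Q_x$ can meet $y+B_R^\circ$ only if $x\in y+B_R$, so different cubes are independent.

By (3), $\mathcal E_a$ is positive definite on $W$ in both models.

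Put $s_e=\|L_eu\|$. Given $u$, the weight $a_e$ has law proportional to $e^{-as_e^2/2}\rho_e(da)$. Differentiation in (A1) gives
$$\psi_e(s_e)=\mathbb E[a_es_e^2\mid u].\tag{5}$$
By dominated convergence, $\psi_e$ extends continuously to zero with $\psi_e(0)=0$.

Given $a$, the image $u$ is a centered Gaussian vector, and every linear functional $f$ satisfies
$$\operatorname{Var}(f(u)\mid a)=\sup_{v\in W}\{2f(v)-\mathcal E_a(v)\}.\tag{6}$$
Thus the conditional covariance $C_e(a)$ of $L_eu$ decreases when the weights increase or $W$ shrinks. Moreover, its eigenvalues are at most $1/a_e$. The density of $a$ with respect to $\prod\rho_e$ is proportional to $(\det\mathcal E_a)^{-1/2}$, and
$$\frac{\partial}{\partial a_e}\log\det\mathcal E_a=\operatorname{tr}C_e(a)\in[0,r_e/a_e].\tag{7}$$

**Lemma 2.1.** *In both models, (4) has finite mass, and the law of $a$ lies stochastically between $\prod\rho_e^-$ and $\prod\rho_e$. Moreover,*
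$$\sum_{e\in I}\mathbb E\,\psi_e(s_e)=\dim W.\tag{8}$$

*Proof.* By (7), $(\det\mathcal E_a)^{-1/2}$ is at most a constant times $\prod_e\max\{1,a_e^{-r_e/2}\}$, which is integrable by (A1).

Also by (7), the conditional law of $a_e$ given the other weights has a nonincreasing density with respect to $\rho_e$ and a nondecreasing density with respect to $\rho_e^-$. It therefore lies stochastically between these two laws. The same is true when we condition on only some of the other weights. Sampling the weights one at a time proves the comparison with the product laws.

Finally, $\mathbb E[\mathcal E_a(u)\mid a]=\dim W$, so (5) gives (8). □

The next lemma shows that cutting the image into large independent blocks hardly changes the weights. This is the only place where (A2) is used. Let $h(a)=a/(1+a)$.

**Lemma 2.2.** *There are numbers $\delta_R\to0$ with the following property. For $N>S+2\ell$, the weights $a$ of the periodic model and $a'$ of the block model can be coupled so that*
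$$S^{-d}\sum_{x\in B_S}\sum_j\mathbb E\,|h(a'_{x,j})-h(a_{x,j})|\le\delta_R.$$

*Proof.* Let $I$ be the index set of the block model, and mark the quantities of that model by primes. After periodic extension and subtraction of the mean, its space is a subspace of the periodic space. All $L_e$ with $e\notin I$ vanish on this subspace. Hence (6) gives
$$C'_e(a')\preceq C_e(a)\quad\text{for }e\in I,\text{ whenever }a'\ge a\text{ on }I.\tag{9}$$

Condition on the periodic weights outside $I$. Let $f$ and $f'$ be the densities of the two laws on $(0,\infty)^I$ with respect to $\prod\rho_e$. For two points $b,b'$, put $\Delta=(b-b')_+$. By (7) and (9),
$$\begin{aligned}\log\frac{f'(b\vee b')}{f'(b')}&=-\frac12\int_0^1\sum_e\Delta_e\operatorname{tr}C'_e(b'+t\Delta)\,dt\\&\ge-\frac12\int_0^1\sum_e\Delta_e\operatorname{tr}C_e(b\wedge b'+t\Delta)\,dt=\log\frac{f(b)}{f(b\wedge b')}.\end{aligned}$$
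The Holley–Preston theorem [17] states that this inequality between densities with respect to a product measure implies that $f'$ stochastically dominates $f$. We average over the conditioning and choose a coupling with $a\le a'$ on $I$.

By Anderson's inequality [1], the norm of a centered Gaussian vector increases stochastically with its covariance. Thus (9) shows that $s_e$ stochastically dominates $s_e'$. On the other hand, (8) and the translation invariance of the periodic model give
$$\sum_{e\in I}\big(\mathbb E\psi_e(s_e)-\mathbb E\psi_e(s'_e)\big)=S^d(1-N^{-d})-S^d\Big(1-\frac{2\ell}R\Big)^d\le\frac{2d\ell S^d}{R}.\tag{10}$$

Let $g_j(s)$ be the mean of $h$ under the law proportional to $e^{-as^2/2}\rho_j(da)$. This function is bounded, continuous, and nonincreasing on $[0,\infty)$. By (A2), $g_j\circ\psi_j^{-1}$ is bounded, continuous, and monotone on an interval, hence uniformly continuous. So for every $\varepsilon>0$,
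$$g_j(s')-g_j(s)\le\varepsilon+K_\varepsilon\big(\psi_j(s)-\psi_j(s')\big)\qquad(s\ge s'\ge0).$$
In both models, $\mathbb Eh(a_e)=\mathbb Eg_j(s_e)$. Apply the last inequality to a monotone coupling of $s_e$ and $s_e'$, sum over $e$, and use (10). We obtain
$$S^{-d}\sum_{e\in I}\big(\mathbb Eh(a'_e)-\mathbb Eh(a_e)\big)\le J\varepsilon+2d\ell K_\varepsilon/R.$$
Since $a\le a'$, the left side is the quantity to be bounded. Take $\delta_R$ to be the infimum of the right side over $\varepsilon$. □

Extend the periodic weights to $\mathbb Z^d$, and regard them as elements of $\Omega=(0,\infty)^{\mathbb Z^d\times\{1,\dots,J\}}$ with the product topology. Let $(\tau_ya)_{x,j}=a_{x+y,j}$.

**Theorem 2.3.** *Under (A1)–(A3), the law of the periodic weights converges as $N\to\infty$ to a stationary ergodic law $\nu$ on $\Omega$. This law lies stochastically between $\prod\rho_e^-$ and $\prod\rho_e$.*

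*Proof.* By Lemma 2.1, the laws are tight. Every subsequential limit $\nu$ is stationary and satisfies the stochastic bounds.

Let $F$ be a Lipschitz function of finitely many of the variables $h(a_e)$. Let $F_S$ be the average of those translates $F\circ\tau_x$ that depend only on the weights in $B_S$. Fix $R$. Since the blocks are independent and identically distributed, $F_S(a')$ converges in $L^1$ to a constant $c_R$ as $S\to\infty$. Apply Lemma 2.2, let $N\to\infty$ along the subsequence, and then let $S\to\infty$. The ergodic theorem gives
$$\mathbb E_\nu\big|\mathbb E_\nu[F\mid\mathcal I]-c_R\big|\le K_F\delta_R,$$
where $\mathcal I$ is the invariant $\sigma$-field. Therefore $\mathbb E_\nu[F\mid\mathcal I]=\lim_Rc_R$, a constant that does not depend on $\nu$. Such functions $F$ determine $\nu$ and are dense in $L^1(\nu)$. Hence $\nu$ is unique and ergodic. □

*Remark 2.4.* Assumption (A2) says that $V_j$ is strictly convex as a function of $\log s$. It allows $V_j$ to be concave, or to grow only logarithmically.

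## 3. Homogenization and the scaling limit

In this section, we show that the conditional covariance of the image becomes deterministic on large scales, and we deduce the main theorem. Assumptions (A1)–(A3) remain in force. We write
$$\mathcal E_a(v;x)=\sum_ja_{x,j}\|L_jv(x)\|^2,\qquad\theta=\frac{2q}{q+1}\in(1,2).$$
Since $\kappa$ is nonincreasing, $\mathbb E\kappa^q\le K$ under $\nu$ and in the periodic models. For any random function $v$, (3) and Hölder's inequality then give
$$\big(\mathbb E\|D^kv(0)\|^\theta\big)^{2/\theta}\le K\sum_{x\in Q_0}\mathbb E\,\mathcal E_a(v;x).\tag{11}$$

The weights need not be integrable, so smooth test functions may have too much energy. We flatten them where the weights are large.

Choose a large $M$ that is not an atom of any one-dimensional marginal of $\nu$. Call $x$ *bad* if $\max_ja_{x,j}>M$. Join two bad sites if their stencils intersect. A *cluster* is the union of the stencils of a connected component of bad sites. Distinct clusters are disjoint. Put
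$$\varrho(x)=\ell+k+1+2\max\{\operatorname{diam}C:\ C\text{ is a cluster meeting }Q_x\},$$
with $\max\emptyset=0$. The bad sites are dominated by independent sites whose density tends to zero as $M\to\infty$. Counting self-avoiding chains of bad sites shows that, for large $M$ and some $c>0$,
$$\mathbb P(\varrho(x)>t)\le Ke^{-ct}.\tag{12}$$
This holds under $\nu$ for all $t$, and in the periodic model for $t\le\sqrt N$. In the periodic model, the event $\mathcal O_N=\{\max_x\varrho(x)\le\sqrt N\}$ therefore has probability tending to one. Each moment of $\varrho(x)1_{\mathcal O_N}$ is bounded uniformly in $N$.

Let $T_yv$ be the polynomial of degree less than $k$ whose differences of order less than $k$ agree with those of $v$ at $y$. Repeated summation along lattice paths gives
$$|v(x)-T_yv(x)|\le K|x-y|^k\max_{|z-y|\le|x-y|}\|D^kv(z)\|.\tag{13}$$
Let $y_C$ be the lexicographically first point of a cluster $C$. Define $Pv=T_{y_C}v$ on each cluster $C$, and $Pv=v$ elsewhere. The operator $P$ is linear, fixes polynomials of degree less than $k$, and commutes with simultaneous translations of $a$ and $v$.

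At a bad site, every $L_jPv$ vanishes. At any other site, the weights are at most $M$. Hence (13) implies
$$\max_{Q_x}|v-Pv|+\mathcal E_a(Pv;x)^{1/2}\le K\varrho(x)^k\max_{|y-x|\le\varrho(x)}\|D^kv(y)\|.\tag{14}$$

We now define the limiting energy. A function $\Psi:\mathbb Z^d\to\mathbb R$, depending measurably on $a$, is *admissible with mean $p$* if $D^k\Psi(x)=F(\tau_xa)$ for some $F\in L^1(\nu)$ with $\mathbb E_\nu F=p$. Set
$$\mathcal A(p)=\inf\{\mathbb E_\nu\mathcal E_a(\Psi;0):\ \Psi\text{ admissible with mean }p\}.$$
For $\xi\in\mathbb R^d$, let $p(\xi)$ be the array of monomials $\xi^\gamma$ of degree $k$, and put
$$\sigma(\xi)=\mathcal A(p(\xi)).$$

**Lemma 3.1.** *The function $\sigma$ is a homogeneous polynomial of degree $2k$, and $\sigma(\xi)>0$ for $\xi\ne0$.*

*Proof.* Given an array $p$, let $\varphi(x)=\sum_\gamma p_\gamma x^\gamma/\gamma!$, so that $D^k\varphi=p$. The field $P\varphi-\varphi$ is stationary, because translates of $\varphi$ differ by polynomials of degree less than $k$. It is integrable by (12) and (14). Thus $P\varphi$ is admissible with mean $p$, and its energy is finite by (14).

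The admissible functions of finite energy form a vector space, on which the energy is quadratic and the mean is linear. Hence $\mathcal A$ is a quadratic form. Finally, (11) gives $\|p\|^2\le K\mathcal A(p)$. □

Fix $\xi$, and from now on let $\varphi(x)=(\xi\cdot x)^k/k!$ and $p=p(\xi)$. Consider the cell problem
$$\mu_R(a)=R^{-d}\min\Big\{\sum_{x\in B_R}\mathcal E_a(P\varphi+w;x):\ \operatorname{supp}w\subset B_R^\circ\Big\}.\tag{15}$$
Taking $w=0$ gives
$$\mu_R\le KR^{-d}\sum_{x\in B_R}\varrho(x)^{2k}.\tag{16}$$

**Lemma 3.2.** *We have $\mathbb E_\nu(\mu_R-\sigma(\xi))_+\to0$ as $R\to\infty$.*

*Proof.* By (12) and (16), the variables $\mu_R$ are bounded in $L^2(\nu)$. It suffices to show that $\limsup_R\mu_R\le\sigma(\xi)$ almost surely.

Let $\Psi$ be admissible with mean $p$ and energy at most $\sigma(\xi)+\varepsilon$. For each $R$, subtract a polynomial of degree less than $k$ from $\Psi$ so that all differences of $z=\Psi-\varphi$ of order less than $k$ have mean zero on $B_R$. Put
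$$Z_R(y)=\sum_{i=0}^{k-1}R^{i-k}\|D^iz(y)\|.$$
Since $q>d/2$, we can choose $\theta'$ with $2<\theta'<d\theta/(d-\theta)$. We claim that almost surely
$$R^{-d}\sum_{y\in B_R}Z_R(y)^{\theta'}\to0.\tag{17}$$
Indeed, by (11) and the ergodic theorem, $D^kz(\lfloor R\,\cdot\rfloor)$ tends weakly to zero in $L^\theta((0,1)^d)$. Apply the Poincaré inequality and the Rellich theorem to multilinear interpolants. They show that $R^{-1}D^{k-1}z(\lfloor R\,\cdot\rfloor)$ is relatively compact in $L^{\theta'}$. Every limit has zero gradient and zero mean, so it vanishes. Repeating this argument for the lower orders proves (17).

Take a smooth function $\zeta_0$ with compact support in $(0,1)^d$, with $0\le\zeta_0\le1$ and $\int\zeta_0\ge1-\varepsilon$. Let $\zeta(x)=\zeta_0(x/R)$. Let $\bar\zeta$ equal $\zeta(y_C)$ on each cluster $C$, and $\zeta$ elsewhere. Define
$$v=P(\varphi+\zeta z)+\bar\zeta\,(\Psi-P\Psi).$$
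By (12) and the Borel–Cantelli lemma, $\max_{B_R}\varrho=o(R)$ almost surely. Therefore $v-P\varphi$ is supported in $B_R^\circ$ for large $R$, and $\bar\zeta-\zeta\to0$ uniformly on $B_R$.

Fix $x\in B_R$ and put $c=\bar\zeta(x)$. Then
$$v=c\Psi+(1-c)P\varphi+f_x,\qquad f_x=P\big((\zeta-c)z\big)+(\bar\zeta-c)(\Psi-P\Psi).\tag{18}$$
If $x$ is bad, then $f_x$ is a polynomial of degree less than $k$ on $Q_x$, so $\mathcal E_a(f_x;x)=0$.

Suppose that $x$ is not bad. Within distance $2\varrho(x)$ of $x$, we have $|\zeta-c|\le K\varrho(x)/R$. The same bound holds for $|\bar\zeta-c|$ on $Q_x$. Also $\|D^i\zeta\|\le KR^{-i}$, and $\|D^kz\|$ is bounded by a constant times the neighboring values of $\|D^{k-1}z\|$. The discrete product rule and (14) now give
$$\mathcal E_a(f_x;x)\le K\varrho(x)^{2k+2}\Big(R^{-2}+\sum_{|y-x|\le2\varrho(x)}Z_R(y)^2\Big).$$
The left side vanishes unless $x$ is within distance $2\varrho(x)$ of $\operatorname{supp}\zeta$. Thus only points $y\in B_R$ are needed when $R$ is large. Summing over $x$, we find
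$$\sum_{x\in B_R}\mathcal E_a(f_x;x)\le K\sum_{y\in B_R}\varrho^*(y)\big(R^{-2}+Z_R(y)^2\big),$$
where
$$\varrho^*(y)=\sum_{x\in\mathbb Z^d}\varrho(x)^{2k+2}1_{\{|y-x|\le2\varrho(x)\}}.$$
The stationary field $\varrho^*$ has all moments, by (12) and Minkowski's inequality. Hölder's inequality, the ergodic theorem, and (17) show that the sum of the errors is $o(R^d)$.

By convexity, the first two terms of (18) have total energy at most
$$\sum_{x\in B_R}\Big(\mathcal E_a(\Psi;x)+(1-\bar\zeta(x))\,\mathcal E_a(P\varphi;x)\Big).$$
By the ergodic theorem, this is at most $R^d(\sigma(\xi)+K\varepsilon+o(1))$. The triangle inequality gives $\limsup_R\mu_R\le\sigma(\xi)+K\varepsilon$. Let $\varepsilon\to0$ along a sequence. □

We return to the periodic model and extend $\mathcal E_a$ to complex functions as a Hermitian form. Write
$$\hat v(m)=N^{-d}\sum_{x\in B_N}v(x)e^{-2\pi\mathrm i\,m\cdot x/N}.$$
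For $0<|m|\le N/2$, let $v_{a,m}$ minimize $\mathcal E_a$ among the periodic functions with mean zero and $\hat v(m)=1$. Put
$$\lambda_N(m)=N^{2k-d}\mathcal E_a(v_{a,m}).$$
The optimality condition gives $\mathbb E[u\,\overline{\hat u(m)}\mid a]=v_{a,m}/\mathcal E_a(v_{a,m})$. Therefore
$$N^{d-2k}\,\mathbb E\big[\hat u(m')\overline{\hat u(m)}\mid a\big]=\frac{\hat v_{a,m}(m')}{\lambda_N(m)}.\tag{19}$$

**Lemma 3.3.** *For fixed distinct $m,m'\in\mathbb Z^d\setminus\{0\}$, we have $\lambda_N(m)\to\sigma(2\pi m)$ and $\hat v_{a,m}(m')\to0$ in probability.*

*Proof.* Put $\xi=2\pi m$ and $\sigma=\sigma(\xi)$.

*Upper bound.* Fix $R$ and work on $\mathcal O_N$, where $P$ maps periodic functions to periodic functions. The plane wave $\chi(x)=(N/\mathrm i)^ke^{\mathrm i\xi\cdot x/N}$ satisfies
$$D^k\chi(x)=e^{\mathrm i\xi\cdot x/N}\big(p+O(1/N)\big).$$
Place $\lfloor N/R\rfloor^d$ disjoint cubes $y+B_R$ in $B_N$. Let $w_y$ be the minimizer in (15) for $\tau_ya$, translated by $y$ and extended periodically. Set
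$$v=P\chi+\sum_ye^{\mathrm i\xi\cdot y/N}w_y.$$
For $x\in y+B_R$, (14) gives
$$\mathcal E_a\big(P(\chi-e^{\mathrm i\xi\cdot y/N}\varphi);x\big)\le K\varrho(x)^{2k}(\varrho(x)+R)^2N^{-2}.$$
Each of the $O(RN^{d-1})$ uncovered sites contributes at most $K\varrho(x)^{2k}$ to $\mathcal E_a(v)$. Consequently,
$$N^{-d}\mathcal E_a(v)\le\sigma+(R/N)^d\sum_y\big(\mu_R(\tau_ya)-\sigma\big)_++o_P(1).\tag{20}$$

The function $\mu_R$ is continuous at $\nu$-almost every point, because the clusters are finite and no weight equals $M$. By Theorem 2.3 and (16), the expectation on $\mathcal O_N$ of the middle term of (20) tends to $\mathbb E_\nu(\mu_R-\sigma)_+$.

By minimality, the energy of $w_y$ on its cube is at most that of $P\varphi$. Since $w_y$ vanishes near the boundary of the cube, (3), (13), and (14) give
$$\max|w_y|\le K_R\Big(\sum_{x\in y+B_R}\kappa(\tau_xa)\Big)^{1/2}\Big(\sum_{x\in y+B_R}\varrho(x)^{2k}\Big)^{1/2}.$$
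Together with $|P\chi-\chi|\le K\varrho^k$, this shows that $N^{-d}\sum_{B_N}|v-\chi|$ is bounded in probability. In contrast, $|\chi|=N^k\to\infty$.

Now let $R$ tend to infinity sufficiently slowly with $N$, use Lemma 3.2, and divide $v$ by $\hat v(m)$. On events of probability tending to one, we obtain functions $v_N$ with
$$\hat v_N(m)=1,\qquad\hat v_N(m')=o_P(1),\qquad N^{2k-d}\mathcal E_a(v_N)\le\sigma+o_P(1).\tag{21}$$
Subtracting the mean of $v_N$ does not affect (21). Hence there are $\varepsilon_N\to0$ such that the events $\mathcal G_N=\{\lambda_N(m)\le\sigma+\varepsilon_N\}$ have probability tending to one.

*Lower bound.* Uniqueness of the minimizer gives
$$v_{\tau_ya,m}=e^{-\mathrm i\xi\cdot y/N}v_{a,m}(\cdot+y).\tag{22}$$
In particular, $\mathcal G_N$ is translation invariant. Define on $\mathbb Z^d$
$$\Psi_N=1_{\mathcal G_N}(N/\mathrm i)^k\,(v_{a,m}-T_0v_{a,m}).$$
Averaging (22) over $y\in B_N$, we obtain, for every $x$ and every $\gamma$ of order $k$,
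$$\mathbb E\,\mathcal E_a(\Psi_N;x)=\mathbb E[\lambda_N(m)1_{\mathcal G_N}],$$
$$\mathbb E\,D^\gamma\Psi_N(0)=\mathbb P(\mathcal G_N)(N/\mathrm i)^k\prod_{l=1}^d(e^{\mathrm i\xi_l/N}-1)^{\gamma_l}\to\xi^\gamma.$$
By (11), the variables $D^k\Psi_N(x)$ are bounded in $L^\theta$. By (13), the pairs $(a,\Psi_N)$ are then tight in the product topology.

Let $(a,\Psi)$ be a limit in law along a subsequence that realizes $\liminf_N\mathbb E[\lambda_N(m)1_{\mathcal G_N}]$. Then $a$ has law $\nu$. The pair $(a,D^k\Psi)$ is stationary, since the phase in (22) tends to one for each fixed $y$. Since $\theta>1$, we also have $\mathbb ED^k\Psi(0)=p$. Hence $\operatorname{Re}\mathbb E[\Psi\mid a]$ is admissible with mean $p$. Jensen's inequality and Fatou's lemma give
$$\sigma\le\mathbb E\,\mathcal E_a(\Psi;0)\le\liminf_N\mathbb E[\lambda_N(m)1_{\mathcal G_N}].$$
The nonnegative variable $(\sigma+\varepsilon_N-\lambda_N(m))1_{\mathcal G_N}$ thus tends to zero in $L^1$. This proves the first assertion.

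*Different frequencies.* By orthogonality, (21), and the first assertion,
$$N^{2k-d}\mathcal E_a(v_N-v_{a,m})=N^{2k-d}\mathcal E_a(v_N)-\lambda_N(m)=o_P(1).$$
The left side is at least $\lambda_N(m')\,|\hat v_N(m')-\hat v_{a,m}(m')|^2$, and $\lambda_N(m')$ has a positive limit. The second assertion follows from (21). □

For $u\sim\Pi_N$, define the rescaled pixel image on the unit torus $\mathbb T^d$ by
$$X_N(y)=N^{d/2-k}\,u(\lfloor Ny\rfloor).$$
Let $H^t$ be the Sobolev space of real distributions on $\mathbb T^d$ with mean zero and squared norm $\sum_{m\ne0}|m|^{2t}|\hat w(m)|^2$.

**Theorem 3.4.** *Assume (A1)–(A3), and let $t<\min\{0,k-d/2\}$. Then $X_N$ converges in law in $H^t$ to the centered real Gaussian field $X$ with*
$$\mathbb E\big[\hat X(m')\overline{\hat X(m)}\big]=\frac{\delta_{mm'}}{\sigma(2\pi m)}\qquad(m,m'\ne0).$$
*Here $\sigma$ is a deterministic homogeneous polynomial of degree $2k$, positive away from the origin. Moreover, $\sup_N\mathbb E\|X_N\|_{H^t}^{2q}<\infty$.*

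*Proof.* We have $\hat X_N(m)=\omega_N(m)N^{d/2-k}\hat u(m)$, where
$$\omega_N(m)=\int_{[0,1]^d}e^{-2\pi\mathrm i\,m\cdot y/N}dy\to1.$$
Given $a$, any finite family of these coefficients is centered Gaussian. By (19) and Lemma 3.3, its covariance converges in probability to the deterministic covariance in the statement. Bounded convergence of the conditional characteristic functions gives convergence of the finite-dimensional laws.

Let $\bar\kappa=N^{-d}\sum_{x\in B_N}\kappa(\tau_xa)$, so that $\mathbb E\bar\kappa^q\le K$. For $0<|m|\le N/2$ and periodic $v$, (3) gives
$$(|m|/N)^k|\hat v(m)|\le KN^{-d}\sum_{x\in B_N}\|D^kv(x)\|\le K\big(\bar\kappa\,N^{-d}\mathcal E_a(v)\big)^{1/2}.$$
Thus $1/\lambda_N(m)\le K\bar\kappa|m|^{-2k}$.

By Parseval's identity, the numbers $|\omega_N|^2$ sum to one over each residue class modulo $N$. Since $t<0$, the weight $|m|^{2t}$ is largest at a representative with $|m|\le N/2$. Hence
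$$\mathbb E\big[\|X_N\|_{H^t}^2\mid a\big]\le K\bar\kappa\sum_{m\ne0}|m|^{2t-2k}\le K\bar\kappa.$$
Equivalence of Gaussian moments gives the moment bound. The same bound holds for a slightly larger exponent $t'$, and $H^{t'}$ embeds compactly in $H^t$. The laws are therefore tight, which completes the proof. □

## 4. Application to image restoration

In this section, we take $d=2$, verify the assumptions for priors used in imaging, and pass to the posterior. The convergence in Theorem 3.4 now holds in $H^t$ for every $t<0$.

For $k=1$, no rescaling of the amplitude is needed. The limit is the Gaussian free field associated with a positive definite quadratic form $\sigma$, which we do not claim to be isotropic. For $k=2$, the Fourier variances are of order $|m|^{-4}$, so the limit has continuous sample paths.

### 4.1. Hybrid and Cauchy priors

As in [8], $\nabla u$ consists of the two forward differences. The entries of $\nabla^2u$ are $D_x^-D_x^+u$, $D_x^+D_y^+u$, $D_y^-D_x^-u$, and $D_y^-D_y^+u$. We use them with periodic boundary conditions.

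**Theorem 4.1.** *Fix $0<\alpha_1,\alpha_2\le2$ and $c_1,c_2\ge0$, not both zero. The periodic mean-zero prior (1) satisfies the conclusions of Theorem 3.4 for every $q>1$, with $k=1$ if $c_1>0$ and $k=2$ if $c_1=0$. The same holds if the powers are applied to each entry separately. For $\alpha_j\le1$ and fixed $\eta>0$, it also holds with $(s+\eta)^{\alpha_j}$ in place of $s^{\alpha_j}$.*

*Proof.* Up to an additive constant, each potential is $V(s)=c((s+\eta)^\alpha-\eta^\alpha)$. Here either $\eta=0$ and $\alpha\le2$, or $\eta>0$ and $\alpha\le1$. In both cases $t\mapsto V(\sqrt{2t})$ is a Bernstein function that vanishes at zero. Its negative exponential is therefore the Laplace transform of a probability measure $\rho$ on $[0,\infty)$ [18, Chapters 1 and 3]. For every $r>0$, the integral $\int a^{-r}\rho(da)$ is a constant multiple of
$$\int_0^\infty s^{2r-1}e^{-V(s)}ds<\infty.$$
This proves (A1) and shows that $\rho^-$ has all negative moments.

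The function $sV'(s)=c\alpha s(s+\eta)^{\alpha-1}$ has derivative $c\alpha(s+\eta)^{\alpha-2}(\alpha s+\eta)>0$. This proves (A2).

Take $\ell=2$. With the stated $k$, the filters that are present annihilate polynomials of degree less than $k$. Each entry of $D^kv(0)$ is an entry of a filter response at a point of $Q_0$. Hence $\kappa\le K\max_{x\in Q_0,j}a_{x,j}^{-1}$, and (A3) holds for every $q$. □

In particular, the kurtosis of $\langle X_N,f\rangle$ tends to $3$ for every smooth nonconstant $f$. The heavy tails that motivate (1) disappear under spatial averaging.

The next theorem shows that polynomial tails do not prevent a Gaussian limit either.

**Theorem 4.2.** *Consider the periodic mean-zero priors with densities proportional to*
$$\prod_x\big(1+\|\nabla u(x)\|^2\big)^{-\beta}\quad(\beta>4/3)$$
*and*
$$\prod_x\big(1+|D_x^+u(x)|^2\big)^{-\beta}\big(1+|D_y^+u(x)|^2\big)^{-\beta}\quad(\beta>3/4).$$
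*Both satisfy the conclusions of Theorem 3.4 with $k=1$ and some $q>1$. This includes the isotropic Cauchy prior $(\beta=3/2)$ and the anisotropic Cauchy prior $(\beta=1)$.*

*Proof.* For $V(s)=\beta\log(1+s^2)$, the measure $\rho$ is a gamma law of shape $\beta$. Thus $\rho^-$ is a gamma law of shape $\beta-r/2$, where $r=2$ in the first case and $r=1$ in the second. The function $sV'(s)=2\beta s^2/(1+s^2)$ is strictly increasing. This proves (A1) and (A2). Moreover,
$$\rho^-(a<1/t)\le Kt^{-(\beta-r/2)}.$$

In the isotropic case, $\|\nabla v(x)\|$ controls all differences within the triangle $\{x,\,x+(1,0),\,x+(0,1)\}$. The points $(0,0)$ and $(1,0)$ are joined by three chains of such triangles, with the disjoint sets of base points
$$\{(0,0)\},\qquad\{(0,-1),(1,-1)\},\qquad\{(-1,0),(-1,1),(0,1),(1,0)\}.$$
If all weights in one chain are at least $1/t$, then $|v(1,0)-v(0,0)|^2$ is at most $Kt$ times the local energy. The vertical difference is treated by symmetry. Under the product law in (A3), it follows that
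$$\mathbb P(\kappa>t)\le Kt^{-3(\beta-1)}.$$

In the anisotropic case, two neighbors in $\mathbb Z^2$ are joined by four edge-disjoint paths of bounded length. The same argument gives $\mathbb P(\kappa>t)\le Kt^{-4(\beta-1/2)}$. Both exponents exceed one, so (A3) holds. □

One might try to avoid the Gaussian limit by changing the scale of the prior with the resolution. This is not possible.

**Corollary 4.3.** *In the setting of Theorem 3.4, let $\gamma_N>0$. If $\gamma_NX_N$ converges in law in some Sobolev space, then $\gamma_N\to\gamma\in[0,\infty)$ and the limit is $\gamma X$.*

*In particular, consider the periodic mean-zero prior (1) with a single term and an arbitrary weight $c(N)>0$, or a Cauchy prior of Theorem 4.2 with an arbitrary scale depending on $N$. Every limit in law of the pixel images is Gaussian, possibly zero.*

*Proof.* For $m\ne0$, the variable $\hat X(m)$ has no atom at zero. Tightness of $\gamma_N\hat X_N(m)$ therefore forces $\gamma_N$ to be bounded. Each limit point $\gamma$ gives the limit law of $\gamma X$, and this law determines $\gamma$. The same argument applies along any subsequence.

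For the last assertion, note that changing the weight of one homogeneous term, or the Cauchy scale, multiplies the random image by a constant. □

### 4.2. Poisson and Gaussian posteriors

Fix $t<0$ and detector profiles $A_1,\dots,A_n$ in the Sobolev space of order $-t$. Smooth blur kernels are allowed, and so are indicators of rectangles if $t>-1/2$. For an image $w$ with mean zero, put
$$z_i(w)=\bar z_i+\langle A_i,w\rangle.$$
Here $\bar z_i$ accounts for the known mean intensity and the background. For Poisson counts $b$, we assume $0<\upsilon<\bar z_i<C$ and use the likelihood
$$\Lambda(w)=\prod_{i=1}^nz_i(w)^{b_i}e^{-z_i(w)}\,1_{[\upsilon,C]}(z_i(w)).\tag{23}$$
Thus the range constraint is imposed on the detector means rather than on the pixels. For Gaussian noise with precision $\mu>0$, we use
$$\Lambda(w)=\exp\big(-\tfrac\mu2\|z(w)-b\|^2\big).\tag{24}$$

**Theorem 4.4.** *Assume (A1)–(A3) with $d=2$, and fix the detectors and the data. For either likelihood, the posterior with prior $X_N$ converges weakly on $H^t$ to the posterior with the Gaussian prior $X$. The posterior means converge in $H^t$. For (24), their limit is the minimizer of the quadratic model*
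$$\min_w\ \sum_{m\ne0}\sigma(2\pi m)|\hat w(m)|^2+\mu\|z(w)-b\|^2.\tag{25}$$

*Proof.* Both likelihoods are bounded and positive near zero. Since zero belongs to the support of $X$, we have $\mathbb E\Lambda(X)>0$. Each $z_i(X)$ is either a nondegenerate Gaussian variable or the constant $\bar z_i$. Hence $\Lambda$ is almost surely continuous at $X$.

By Theorem 3.4 and Skorokhod's representation, we may assume that $X_N\to X$ almost surely in $H^t$. For bounded continuous $F$, we then have
$$\frac{\mathbb E[F(X_N)\Lambda(X_N)]}{\mathbb E\Lambda(X_N)}\to\frac{\mathbb E[F(X)\Lambda(X)]}{\mathbb E\Lambda(X)}.$$
The moment bound makes $\|X_N\|_{H^t}$ uniformly integrable, so the same limit holds for $F(w)=w$. For (24), the limiting posterior is Gaussian, and its mean solves the normal equations of (25). □

*Remark 4.5.* Theorem 4.4 concerns the posterior and its mean. It makes no assertion about the MAP estimate computed in [8], which may still have sharp edges.

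## 5. Conclusion

We have determined the high-resolution limit of the non-convex hybrid TV prior and of the first order Cauchy difference priors on periodic two-dimensional grids. In each case the limit is Gaussian. For finitely many averaged measurements, Bayesian restoration with these priors converges to restoration with a Gaussian smoothness prior. The proof replaces convexity of the potential by monotonicity of $sV'(s)$. Under (A1)–(A3), it applies to filters of any order in every dimension $d\ge2$.

We have not treated reflexive boundary conditions, pixelwise box constraints, or hybrid priors in which the balance between the two terms varies with the resolution. The proof also gives no rate of convergence.
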